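# Worst-case memory of policy refinement from finite abstractions of general Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\epsilon,\delta$-approximate probabilistic simulation relation allows a strategy for an abstract model to be refined to a concrete one, with a guarantee on all finite-horizon output events. The standard refined strategy stores the previous concrete state, so its memory can be uncountable even when the abstraction is finite. We study how much extra memory is needed in the worst case for an abstraction with $n$ states, allowing randomised, time-varying strategies. To keep the guarantee unchanged, $n!$ memory states always suffice and $(n-1)!$ can be necessary. If the error per step may grow by a fixed $\eta\in(0,1/2]$, the answer is $n^{\Theta(\log n)}$; here the refined strategy may depend on the initial distribution. The upper bounds hold for arbitrary Borel concrete models. The lower bounds hold for finite models related by an exact simulation.

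## 1. Introduction

A common way to control a stochastic system with an uncountable state space is to synthesise a strategy on a finite abstraction and then refine it. Haesaert, Esmaeil Zadeh Soudjani and Abate [1] justify this for general Markov decision processes (gMDPs). If the abstraction is $\epsilon,\delta$-simulated by the concrete model, then every abstract strategy has a refinement whose output events match up to a distance $\epsilon$ and a probability $1-(1-\delta)^{N+1}$, where $N$ is the horizon.

The refined strategy of [1] has a feature that the abstract one lacks. A concrete state may be related to several abstract states, and the strategy chooses among them by sampling from a coupling that depends on the *previous* concrete state. It therefore stores that state. A finite controller for a finite abstraction thus becomes a controller with uncountable memory.

In this work we ask whether this is necessary, and how much memory a refinement needs. The answer is bounded in terms of the number $n$ of abstract states alone, and it depends sharply on whether any loss is tolerated.

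- With the guarantee of [1] unchanged, the worst-case factor by which the number of memory states must grow lies between $(n-1)!$ and $n!$. This amounts to $\Theta(n\log n)$ extra bits.
- If $1-\delta$ may be replaced by $(1-\delta)(1-\eta)$, with $0<\eta\le1/2$, then $O(\eta^{-1}\log(1/\eta)\log^2 n)$ extra bits suffice, for all horizons at once. For large $n$ and $\eta\ge n^{-1/24}$, some models need $\Omega(\eta^{-1}\log^2n)$ bits.

As in [1], strategies may randomise and depend on time, and the initial distribution is part of the model. We count the information carried between steps, and make no claim on the cost of computing a strategy.

For *non-probabilistic* models, a controller refined through an alternating simulation only has to store the last abstract state and input [2], and relations that permit memoryless refinement are characterised in [3]. For *probabilistic* models the issue is often avoided by assuming a single-valued relation, as in [4]. Without a simulation relation, reproducing the traces of a finite Markov chain may require infinite memory [5, 6]. We are not aware of earlier bounds, in terms of the abstraction alone, for the general relations of [1].

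Section 2 states the problem. Section 3 treats lossless refinement, and Section 4 contains the main result, on refinement with slack. Two case studies in Section 5 provide the lower bounds. Appendix A credits the techniques that we borrow, and Appendix B contains the proofs.

## 2. Refinement with finite memory: problem setup

### 2.1. Preliminaries and notations

We write $[n]=\{1,\dots,n\}$ and $z_{0:N}=(z_0,\dots,z_N)$. Spaces are Polish, and maps and kernels are Borel. Logarithms are natural unless indicated. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D(\cdot\|\cdot)$. For measures on a finite set, $\|P\wedge Q\|=\sum_w\min\{P(w),Q(w)\}$.

### 2.2. Models, strategies and simulation relations

A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ has state space $\mathbb X$, initial distribution $\pi$, transition kernel $\mathbb T(\cdot\mid x,u)$, input space $\mathbb U$, and an output map $h$ into a metric space $(\mathbb Y,\mathbf d)$.

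**Definition 1 (Control strategy).** A strategy consists of a memory space $\mathbb C$, an initial value $c_0$, and kernels $\sigma_t$, $t\ge0$. At time $t$ it observes $x_t$ and draws $(u_t,c_{t+1})\sim\sigma_t(\cdot\mid c_t,x_t)$.

This is [1, Def. 4], with the register that holds the current input not counted as memory.

**Definition 2 ($\epsilon,\delta$-approximate probabilistic simulation [1]).** Let $\epsilon\ge0$ and $0\le\delta<1$. We write $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ if there are a Borel relation $\mathcal R\subseteq\mathbb X_1\times\mathbb X_2$, an interface kernel $\mathcal U_v(u,z,x)$ on $\mathbb U_2$, a kernel $\mathbb W_{\mathbb T}$ and a probability measure $\mathbb W_\pi$ such that, for all $(z,x)\in\mathcal R$ and $u\in\mathbb U_1$:

1. $\mathbf d(h_1(z),h_2(x))\le\epsilon$;
2. $\mathbb W_{\mathbb T}(\cdot\mid u,z,x)$ couples $\mathbb T_1(\cdot\mid z,u)$ and $\mathbb T_2(\cdot\mid x,\mathcal U_v(u,z,x))$, and gives $\mathcal R$ mass at least $1-\delta$;
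3. $\mathbb W_\pi$ couples $\pi_1$ and $\pi_2$, and gives $\mathcal R$ mass at least $1-\delta$.

Throughout, the abstraction $\mathbf M_1$ has finitely many states, denoted by $z$. Concrete states are denoted by $x$. The *menu* of $x$ is $F(x)=\{z:(z,x)\in\mathcal R\}$.

### 2.3. Memory overhead: problem statement

For $A\subseteq\mathbb Y^{N+1}$, let $A_\epsilon$ be the set of traces within $\epsilon$ of some trace of $A$, in the maximum metric. Let $A_{-\epsilon}$ be the set of traces whose closed $\epsilon$-ball lies in $A$.

**Definition 3 (Refinement, slack and overhead).** Let $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$. A strategy $\mathbf C_2$ for $\mathbf M_2$ *refines* a strategy $\mathbf C_1$ for $\mathbf M_1$ *with slack* $\eta\in[0,1)$ if, for all $N\ge0$ and all Borel $A\subseteq\mathbb Y^{N+1}$,

$$
\mathbb P_{\mathbf C_1\times\mathbf M_1}(y_{0:N}\in A_{-\epsilon})-\gamma_N\le\mathbb P_{\mathbf C_2\times\mathbf M_2}(y_{0:N}\in A)\le\mathbb P_{\mathbf C_1\times\mathbf M_1}(y_{0:N}\in A_{\epsilon})+\gamma_N, \tag{1}
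$$

where $1-\gamma_N=\big((1-\delta)(1-\eta)\big)^{N+1}$. The refinement is *lossless* if $\eta=0$. It has *overhead* $K$ if its memory space is $\mathbb C\times[K]$, where $\mathbb C$ is the memory space of $\mathbf C_1$.

For $\eta=0$, (1) is the guarantee of [1, Theorem 3]. It concerns all events at once, and not a single specification.

Let $K(n,\eta)$ be the least overhead that permits a refinement with slack $\eta$ for all $\epsilon,\delta$, all pairs $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ with $|\mathbb X_1|\le n$, and all $\mathbf C_1$. Our problem is to show that $K(n,\eta)$ is finite and to determine its growth.

## 3. Lossless refinement based on priorities

### 3.1. Refinement via trackers

For $(z,x)\in\mathcal R$, let $\bar{\mathbb W}(\cdot\mid u,z,x)$ be $\mathbb W_{\mathbb T}(\cdot\mid u,z,x)$ conditioned on $\mathcal R$. Denote its marginals by $p$ on $\mathbb X_1$ and $\nu$ on $\mathbb X_2$. Define $\bar{\mathbb W}_\pi$, $p_0$ and $\nu_0$ from $\mathbb W_\pi$ in the same way. Then

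$$
\begin{aligned}
(1-\delta)\,p(\cdot\mid u,z,x)&\le\mathbb T_1(\cdot\mid z,u), &(1-\delta)\,p_0&\le\pi_1,\\
(1-\delta)\,\nu(\cdot\mid u,z,x)&\le\mathbb T_2(\cdot\mid x,\mathcal U_v(u,z,x)), &(1-\delta)\,\nu_0&\le\pi_2 .
\end{aligned}\tag{2}
$$

Our strategies replace the stored concrete state by a finite message to the next time step.

**Definition 4 (Tracker).** A tracker with $K$ states consists of kernels $\phi_t(\cdot\mid m,u,z,x,c)$ on $[K]$ and $q_t(\cdot\mid m,x,c)$ on $\mathbb X_1$. The kernel $q_t(\cdot\mid m,x,c)$ must be concentrated on $F(x)$ whenever this menu is nonempty.

A tracker turns $\mathbf C_1=(\mathbb C,c_0,\sigma_t)$ into a strategy $\mathbf C_2$ with overhead $K$, as follows.

> **Algorithm 1.** Set $m_0=1$, observe $x_0$, and draw $z_0\sim\bar{\mathbb W}_\pi(\cdot\mid x_0)$. For $t=0,1,\dots$:
> 1. draw $(u_t,c_{t+1})\sim\sigma_t(\cdot\mid c_t,z_t)$;
> 2. draw $m_{t+1}\sim\phi_t(\cdot\mid m_t,u_t,z_t,x_t,c_t)$;
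> 3. apply an input drawn from $\mathcal U_v(u_t,z_t,x_t)$, and retain only $(c_{t+1},m_{t+1})$;
> 4. observe $x_{t+1}$ and draw $z_{t+1}\sim q_t(\cdot\mid m_{t+1},x_{t+1},c_{t+1})$.

The *ideal run* of the tracker is Algorithm 1 with $\mathbf M_2$ replaced by the draws $x_0\sim\nu_0$ and $x_{t+1}\sim\nu(\cdot\mid u_t,z_t,x_t)$. It stays in $\mathcal R$ almost surely.

A process $(z_t,x_t,c_t,u_t)$ that stays in $\mathcal R$ and starts from the memory value $c_0$ is *faithful* if $z_0\sim p_0$ and, given its past, first $(u_t,c_{t+1})$ has law $\sigma_t(\cdot\mid c_t,z_t)$ and then $z_{t+1}$ has law $p(\cdot\mid u_t,z_t,x_t)$.

**Lemma 1.** *Let $P_N$ be the law of $z_{0:N}$ in a faithful process, and $Q_N$ its law in the ideal run. If $\|P_N\wedge Q_N\|\ge(1-\eta)^{N+1}$ for all $N$, then $\mathbf C_2$ refines $\mathbf C_1$ with slack $\eta$.*

### 3.2. Controller refinement via priority orders

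Suppose that the message is a priority order on $\mathbb X_1$, and that step 4 selects the first element of the menu. A suitably randomised order gives $z_{t+1}$ the correct law.

Only comparisons within a menu matter. Define the *overlap graph* $G$ of $\mathcal R$ on the vertex set $\mathbb X_1$ by joining two states whenever they lie in a common menu. Let $\mathrm{ao}(G)$ be its number of acyclic orientations, so that $\mathrm{ao}(G)\le|\mathbb X_1|!$.

**Theorem 1 (Lossless refinement).** *Let $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$, with $\mathbb X_1$ finite and overlap graph $G$. Every strategy $\mathbf C_1$ has a lossless refinement with overhead $\mathrm{ao}(G)$. The tracker depends neither on time nor on $\mathbf C_1$.*

**Example 1.** If the abstraction partitions $\mathbb X_2$, then $G$ has no edges and no extra memory is needed. If it covers a line by $n$ intervals of which only consecutive ones meet, then $G$ is a path and $n-1$ bits suffice. Neither bound requires any regularity of $\mathbb T_2$.

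## 4. Refinement with slack via compression

### 4.1. Motivation and one-step compression

Write $\xi_t=(x_t,c_t)$, $v_t=(z_t,\xi_t)$ and $w_t=z_{0:t}$. By Lemma 1, the next abstract state only needs the correct law given the abstract history $w_t$. Storing $w_t$ would achieve this, but $w_t$ grows without bound.

Part of this history is still visible in $\xi_{t+1}$. The part that is lost in one step is measured by $I(w_t;v_t\mid\xi_{t+1})$. Since the history gains at most $\log n$ nats per step, this loss is $O(\log n)$ on average over time, however large $\mathbb X_2$ is.

The tracker will therefore draw fictitious histories from the law of $w_t$ given $v_t$, and store hashes from which they can be recovered once $\xi_{t+1}$ is known. Each history costs $O(\log n)$ nats on average. About $\eta^{-1}\log n$ of them make the true history nearly useless for predicting $z_{t+1}$.

The difficulty is that the cost is random and unknown when the message is written, whereas the memory has a fixed size. The next lemma handles this. In it, $2^\kappa$ plays the role of the number of histories that can be afforded.

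**Lemma 2 (One-step compression).** *Let $W$ be finite-valued, let $Z\in[n]$ with $n\ge2$, and let $W$ be conditionally independent of $(\Xi,Z)$ given $V$. Let $P_v$ be the law of $W$ given $V=v$. Let $\hat P_\xi$ be any Borel family of laws for which $\iota=D(P_V\|\hat P_\Xi)$ is almost surely finite.*

*Fix $\beta>0$, $\ell\ge1$ and an integer $\bar k\ge1$. Let $\mathcal K(v)\subseteq\{0,\dots,\bar k\}$ and $\kappa(v,\xi)$ be Borel, with $|\mathcal K(v)|\le\ell$. Suppose that, almost surely, $\kappa=\kappa(V,\Xi)$ belongs to $\mathcal K(V)$, and that $2^\kappa(\iota+1)\le\beta$ whenever $\kappa\ge1$.*

*Then there are a map $\phi$ with at most $\exp\big(24\ell\beta+3(\bar k+1)^2\big)$ values and a finite-valued map $\psi$ such that $T=\psi(\Xi,\phi(V))$ satisfies*
$$I(Z;W\mid\Xi,T)\le10\log n\cdot\mathbb E\,2^{-\kappa}.$$

### 4.2. Controller refinement with quasi-polynomial memory

Applying Lemma 2 at each step leads to our main result.

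**Theorem 2 (Refinement with slack).** *Let $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ with $|\mathbb X_1|=n\ge2$, and let $0<\eta\le1/2$. Every strategy $\mathbf C_1$ has a refinement with slack $\eta$ whose overhead $K$ satisfies*
$$\log K=O\big(\eta^{-1}\log(1/\eta)\,\log^2n\big),$$
*with an absolute implied constant.*

The bound does not depend on the horizon, the concrete model or the memory of $\mathbf C_1$. In contrast to Theorem 1, the tracker depends on time, on $\mathbf C_1$ and on the initial distribution. Remark 1 shows that the last dependence cannot be removed.

## 5. Case studies: lower bounds

In both case studies $\epsilon=\delta=0$, the models are finite, and $\mathbf M_1$ has a single input. We take $\mathbf C_1$ to be the trivial strategy with one memory state. The concrete model first records its outputs, and then erases the record while offering a choice that depends on it. The bounds apply to every strategy satisfying (1), whether or not it uses the relation $\mathcal R$.

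### 5.1. First case study: a renewal process

Let $G$ be a graph on $\{0,1,\dots,r\}$, $r\ge1$, in which $0$ is isolated. The model $\mathbf M_1$ starts at $0$. From $0$ it jumps to a uniform element of $[r]$, and from $i\ge1$ it moves to $i-1$. The output is $1$ in state $0$ and is $0$ elsewhere, so the outputs reveal the jumps.

The model $\mathbf M_2$ has inputs in $[r]$ and operates in three phases.

- *Record.* It runs like $\mathbf M_1$, in states $(z,\theta)$, where $\theta$ lists the jumps so far. This lasts until it reaches $(0,\theta)$ with $\theta\in[r]^r$.
- *Erase.* It then moves to a state $S$, with output $0$, which is an edge of $G$ or a singleton in $[r]$. If $\theta$ is a permutation, each edge has probability $1/r^2$ and $\{i\}$ has probability $1/r-d_\theta(i)/r^2$. Here $d_\theta(i)$ counts the neighbours of $i$ that follow $i$ in $\theta$. For other $\theta$, the state $S$ is a uniform singleton.
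- *Choose.* The input $u$ selects $i=u$ if $u\in S$, and $i=\min S$ otherwise. The model continues from state $i-1$ of a copy of $\mathbf M_1$.

**Theorem 3.** *These models satisfy $\mathbf M_1\preceq_0^0\mathbf M_2$, with overlap graph $G$ and menus of size at most two. Every lossless refinement of $\mathbf C_1$ has at least $\mathrm{ao}(G)$ memory states.*

Thus Theorem 1 is exactly optimal for every overlap graph that has an isolated vertex and at least two vertices.

### 5.2. Second case study: a stream of random symbols

Let $\mathbb F$ be the field with $4^d$ elements, let $\Pi:\mathbb F\to\{0,1\}^d$ be a surjective $\mathbb F_2$-linear map, and put $\Sigma=\mathbb F^2\times\{0,1\}^d$. The model $\mathbf M_1$ has the $2^{5d+1}$ states $\Sigma\times\{\text{hidden},\text{shown}\}$ and works in rounds of two steps. It draws a uniform symbol and holds it hidden, with a blank output. It then shows the symbol as its output. Outputs carry the discrete metric.

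The model $\mathbf M_2$ has inputs in $\{0,1\}^d$ and again operates in three phases.

- *Record.* It runs like $\mathbf M_1$ for $r$ rounds, recording the first coordinates $\theta\in\mathbb F^r$ of the symbols.
- *Erase.* It draws $(s_1,s_2,i)\in\Sigma$ uniformly and moves to the state $(s_1,s_2,b)$, with blank output. Here
$$f=\Pi\Big(s_2\sum_{l=1}^r\theta_ls_1^{\,l-1}\Big),\qquad b=f+i\in\{0,1,2\}^d,$$
and the last sum is taken over the integers.
- *Choose.* Under input $u$, put $\hat\imath_l=u_l$ if $b_l=1$, and $\hat\imath_l=b_l/2$ otherwise. The model continues from the state $((s_1,s_2,\hat\imath),\text{shown})$ of a copy of $\mathbf M_1$.

**Theorem 4.** *Let $d\ge768$, $2^{-d/4}\le\eta\le1/2$ and $r=\lfloor d/(256\eta)\rfloor-1$. Then $\mathbf M_1\preceq_0^0\mathbf M_2$, and every refinement of $\mathbf C_1$ with slack $\eta$ has more than $\exp\big(d^2/(512\eta)\big)$ memory states.*

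The four theorems combine as follows.

**Corollary 5.** *For $n\ge2$, we have $(n-1)!\le K(n,0)\le n!$. For all sufficiently large $n$ and $n^{-1/24}\le\eta\le1/2$,*
$$\Omega\big(\eta^{-1}\log^2n\big)\le\log K(n,\eta)\le O\big(\eta^{-1}\log(1/\eta)\log^2n\big),$$
*with absolute constants. In particular, $K(n,\eta)=n^{\Theta(\log n)}$ for each fixed $\eta\in(0,1/2]$.*

**Remark 1 (Role of the initial distribution).** Suppose that one strategy has to satisfy (1) from every related pair of initial states. In the second case study, with $d\ge768$ and $r=\lfloor2^{d/2}\rfloor$, it then needs more than $4^{d(r-1)}$ memory states, even for $\eta=1/2$. This is $n^{\Omega(1)}$ bits. The proof is in Appendix B.6.

## 6. Conclusions

Refinement from a finite abstraction never requires the concrete state to be stored. In the worst case, the extra memory is $\Theta(n\log n)$ bits without loss and $\Theta(\log^2n)$ bits at any fixed slack in $(0,1/2]$. Our bounds on the dependence on the slack differ by a factor $\log(1/\eta)$, and we do not know which is correct. We also leave open whether Theorem 2 can be attained by time-invariant or efficiently computable trackers.

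## References

1. S. Haesaert, S. Esmaeil Zadeh Soudjani, A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. arXiv:1605.09557, 2016.
2. P. Tabuada. *Verification and Control of Hybrid Systems.* Springer, 2009.
3. J. Calbert, S. Mattenet, A. Girard, R. M. Jungers. Memoryless concretization relation. arXiv:2403.09556, 2024.
4. T. Badings, A. Abate. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062, 2025.
5. L. Doyen, T. A. Henzinger, J.-F. Raskin. Equivalence of labeled Markov chains. *Int. J. Found. Comput. Sci.* 19, 2008.
6. N. Fijalkow, S. Kiefer, M. Shirmohammadi. Trace refinement in labelled Markov decision processes. arXiv:1510.09102.
7. A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Ann. Math. Statist.* 38, 1967.
8. L. S. Shapley. Cores of convex games. *Int. J. Game Theory* 1, 1971.
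9. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.
10. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
11. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
12. C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616.
13. R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
14. N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

## Appendix A. Connections to literature

The proofs are self-contained, but several ingredients are known.

The law of a selection from a finite random set is a mixture of the laws given by priority rules. This goes back to Dempster [7] and Shapley [8], and it underlies Theorem 1.

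A strategy may forget everything except the trace and the current state [5], [6, Lemma 2.1]. We use this idea for the first $\lceil2/\eta\rceil$ steps in Theorem 2.

Lemma 2 combines two techniques. One is the entropy-telescoping argument known as pinning or correlation rounding [9, 10]. The other is sampling by exponential races [11], and the rank estimate in Step 1 of the proof is a case of [12, Lemma 3]. Inequality (8) is a variant of the Bretagnolle–Huber inequality.

The hashing estimate in Theorem 4 is the leftover hash lemma [13]. Revealing the integer sum $f+i$ was suggested by the midpoint construction of induced matchings in [14].

## Appendix B. Proofs of theorems and corollaries

### B.1. Proof of Lemma 1

Let $P^1_N$ be the law of $z_{0:N}$ in $\mathbf C_1\times\mathbf M_1$. Let $P_N^2(w)$ be the probability, in $\mathbf C_2\times\mathbf M_2$, that $z_{0:N}=w$ and $(z_t,x_t)\in\mathcal R$ for all $t\le N$.

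By induction on $t$, the law of $(z_{0:t},c_t)$ in $\mathbf C_1\times\mathbf M_1$ dominates $(1-\delta)^{t+1}$ times its law in the faithful process. Indeed, the upper bound on $p$ in (2) does not involve $x_t$, which can therefore be integrated out. Hence $P_N^1\ge(1-\delta)^{N+1}P_N$.

The real and ideal runs differ only in the $N+1$ kernels that draw $x_0,\dots,x_N$, and the ideal run stays in $\mathcal R$. So (2) also gives $P^2_N\ge(1-\delta)^{N+1}Q_N$.

It follows that $\|P^1_N\wedge P^2_N\|\ge1-\gamma_N$. Therefore $P_N^2(B)\ge P_N^1(B)-\gamma_N$ for every set $B$ of abstract paths.

While the run stays in $\mathcal R$, the two output traces are within $\epsilon$. If the abstract trace lies in $A_{-\epsilon}$, the concrete one lies in $A$. If the abstract trace lies outside $A_\epsilon$, the concrete one lies outside $A$. These two choices of $B$ give (1). ∎

### B.2. Proof of Theorem 1

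A nonempty menu is a clique of $G$, so each acyclic orientation $o$ singles out a first element of it. The message is an orientation, and $q_t$ selects this first element, or an arbitrary fixed state if the menu is empty.

Fix $u$ and $(z,x)\in\mathcal R$. Let $p_o$ be the law of the first element of $F(x')$ under $o$, when $x'\sim\nu(\cdot\mid u,z,x)$. Given $f:\mathbb X_1\to\mathbb R$, order the states by decreasing $f$ and let $o$ be the induced orientation. Since $\bar{\mathbb W}$ is concentrated on $\mathcal R$,
$$\sum_{z'}f(z')\,p(z')\le\int\max_{z'\in F(x')}f(z')\,\nu(dx')=\sum_{z'}f(z')\,p_o(z').$$
By separation, $p=\sum_o\phi(o)p_o$ for some probability vector $\phi$.

Choose such a $\phi$ of least Euclidean norm. It is the limit, as $j\to\infty$, of the unique minimiser over the simplex of $\|\sum_o\phi(o)p_o-p\|^2+\|\phi\|^2/j$. These minimisers are continuous in $(p,(p_o)_o)$, so $\phi$ is Borel in $(u,z,x)$. Outside $\mathcal R$, take any fixed $\phi$.

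In the ideal run, $m_{t+1}\sim\phi$ and $x_{t+1}\sim\nu$ are conditionally independent given the past and $(u_t,c_{t+1})$. Hence $z_{t+1}$ has conditional law $p$, and the ideal run is itself faithful. Lemma 1 applies with $P_N=Q_N$. ∎

### B.3. Proof of Lemma 2

We construct $\phi$ and $\psi$ from auxiliary randomness $\omega$, independent of $(W,V,\Xi,Z)$, and fix $\omega$ at the end.

**Step 1: races.** A *race* is a family $(\zeta_w)$ of independent unit exponential variables, indexed by the values of $W$. Its *winner* is the $w$ minimising $\zeta_w/P_V(w)$. Given $(W,V,\Xi,Z)$, the winner has law $P_V$.

Rank all symbols by increasing $\zeta_w/\hat P_\Xi(w)$, breaking ties in a fixed way. A symbol of rank $\rho$ has *cost* $\log(\rho(\rho+1))$. Costs depend only on $\Xi$ and the race.

Condition on $(V,\Xi)$, and write $P=P_V$ and $\hat P=\hat P_\Xi$. Given that $w$ wins, $s=\zeta_w/P(w)$ is a unit exponential. Given also $s$, each other $\zeta_{w'}$ is a shifted exponential and has density at most one. So $w'$ outranks $w$ with probability at most $\hat P(w')\,sP(w)/\hat P(w)$. Given that $w$ wins, its expected rank is therefore at most $1+P(w)/\hat P(w)$.

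Two uses of Jensen's inequality give, for the rank $\rho$ of the winner,
$$\mathbb E\log\rho\le\sum_wP(w)\log\Big(1+\frac{P(w)}{\hat P(w)}\Big)=\iota+\sum_wP(w)\log\Big(1+\frac{\hat P(w)}{P(w)}\Big)\le\iota+\log2 .$$
The expected cost of the winner is thus at most $2\iota+3\log2\le3(\iota+1)$.

**Step 2: levels.** For each level $k\in\{0,\dots,\bar k\}$, take $2^k$ races and an index $J_k$ uniform on $\{0,\dots,2^k-1\}$, all independent. The *word* of level $k$ lists the winners of its first $J_k$ races. Define the budgets
$$\beta_k=12\beta\sum_{k'\in\mathcal K(V),\,k'\ge k}2^{k-k'},\qquad\text{so that}\qquad\sum_k\beta_k\le24\ell\beta .$$

A level is *good* if its word has total cost at most $\beta_k$, and *bad* otherwise. Level $0$ has the empty word and is always good. Let $T^*$ consist of the highest good level and its word.

Given $(V,\Xi)$, the levels are independent. For $1\le k\le\kappa$, Markov's inequality bounds the probability that level $k$ is bad by
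$$\frac{2^k\cdot3(\iota+1)}{12\beta\,2^{k-\kappa}}\le\frac14 .$$
Let $A_{k,0}$ be the event that all levels above $k$ are bad. Then
$$\sum_k2^{-k}\,\mathbb P(A_{k,0})\le\mathbb E\Big[\sum_{k\ge\kappa}2^{-k}+\sum_{k<\kappa}2^{-k}4^{k-\kappa}\Big]\le3\,\mathbb E\,2^{-\kappa}.\tag{3}$$

**Step 3: telescoping.** Let $A_{k,j}\subseteq A_{k,0}$ be the event that, in addition, the first $j$ winners of level $k$ have total cost at most $\beta_k$. These events decrease in $j$. Let $Y_{k,j}$ consist of $\Xi$, the races and indices of all levels above $k$, and the first $j$ races of level $k$ together with their winners.

The events $A_{k,j}\cap\{J_k=j\}$ partition the probability space and are determined by $(T^*,\omega)$. The components of $\omega$ not contained in $Y_{k,j}$, including $J_k$, are independent of $(W,Z,Y_{k,j},\mathbf 1_{A_{k,j}})$. Therefore
$$I(Z;W\mid\Xi,T^*,\omega)=\sum_k2^{-k}\sum_{j<2^k}\mathbb P(A_{k,j})\,I(Z;W\mid Y_{k,j},A_{k,j}).\tag{4}$$

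Given $(V,Z,Y_{k,j},\mathbf 1_{A_{k,j}})$, both $W$ and the $(j+1)$-st winner $W'$ of level $k$ have law $P_V$. We may thus replace $W$ by $W'$ in the corresponding term of (4). Put
$$H_{k,j}=\mathbb P(A_{k,j})\,H(Z\mid Y_{k,j},A_{k,j})=\min_q\mathbb E\Big[\mathbf 1_{A_{k,j}}\log\frac1{q(Z\mid Y_{k,j})}\Big],$$
where $q$ ranges over kernels on $[n]$. This minimum cannot increase when the event shrinks or the conditioning is enlarged.

Since $Y_{k,j+1}$ contains $(Y_{k,j},W')$, we obtain
$$\mathbb P(A_{k,j})\,I(Z;W'\mid Y_{k,j},A_{k,j})\le H_{k,j}-H_{k,j+1}.$$
The inner sum in (4) is therefore at most $H_{k,0}\le\mathbb P(A_{k,0})\log n$. By (3),
$$I(Z;W\mid\Xi,T^*,\omega)\le3\log n\cdot\mathbb E\,2^{-\kappa}.\tag{5}$$

**Step 4: hashing.** Include in $\omega$ an independent string of fair bits for each level and each possible word. This does not affect (5). The message $\phi(V)$ consists of $\mathcal K(V)$ and, for each level $k$, the first $\lceil\beta_k/\log2\rceil+3\bar k$ bits of the string of its word. The logarithm of the number of messages is at most
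$$24\ell\beta+(\bar k+1)(3\bar k+2)\log2\le24\ell\beta+3(\bar k+1)^2 .$$

At level $k$, the decoder $\psi$ lists all words of length $J_k$ and cost at most $\beta_k$. Since $\sum_{\rho\ge1}1/(\rho(\rho+1))=1$, the list has at most $\exp(\beta_k)$ entries. The output $T$ is the highest level at which some entry matches the message, together with the first such entry.

We have $T=T^*$ unless some entry other than the true word of its level matches. So the indicator $\Delta$ of $\{T\ne T^*\}$ has mean at most $(\bar k+1)8^{-\bar k}\le4^{-\bar k}$, and $H(\Delta)\le2\sqrt{\mathbb E\Delta}\le2^{1-\bar k}$.

Conditioning on $\Delta$ changes a conditional mutual information by at most $H(\Delta)$. On $\{\Delta=0\}$ the variables $T$ and $T^*$ agree, and $\{\Delta=1\}$ contributes at most $4^{-\bar k}\log n$. Hence
$$I(Z;W\mid\Xi,T,\omega)-I(Z;W\mid\Xi,T^*,\omega)\le4\cdot2^{-\bar k}+4^{-\bar k}\log n\le7\cdot2^{-\bar k}\log n .$$

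With (5) and $\kappa\le\bar k$, the claimed bound holds on average over $\omega$. As $\omega$ is independent of $(W,V,\Xi,Z)$, it holds for some fixed value of $\omega$. ∎

### B.4. Proof of Theorem 2

We use the notation $\xi_t,v_t,w_t$ of Section 4.1, and set
$$L=1+\log n,\qquad a=232L/\eta,\qquad N_0=\lceil2/\eta\rceil .$$

Let $\Gamma_t(\cdot\mid v)$ be the kernel that, from $v=(z,x,c)$, draws $(u,c')\sim\sigma_t(\cdot\mid c,z)$ and then $(z',x')\sim\bar{\mathbb W}(\cdot\mid u,z,x)$. Started from $\bar{\mathbb W}_\pi$ and $c_0$, this chain, together with its inputs, is faithful. Let $P_N$ be its law of $z_{0:N}$.

**Step 1: an auxiliary chain.** We define recursively a Markov chain $\tilde{\mathbb P}$ with the same initial law. Its kernel is $\Gamma_t(\cdot\mid v)$ conditioned on an event $\{\xi_{t+1}\in B_t(v)\}$, whose purpose is to confine the cost of a history to few scales. For $t<N_0$ there is no conditioning.

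Let $t\ge N_0$, with $\tilde{\mathbb P}$ defined up to time $t$. Extend it by one unconditioned step to a law $\mathbb P^\circ$. Under $\mathbb P^\circ$, let $P_v$ be the law of $w_t$ given $v_t=v$, and $\hat P_\xi$ its law given $\xi_{t+1}=\xi$. Put $\iota(v,\xi)=D(P_v\|\hat P_\xi)$. Its mean is a conditional mutual information bounded by $H(w_t)$, so $\iota$ is almost surely finite. On the null set of $v$ for which $\iota(v,\cdot)$ is not almost surely finite, we do not condition.

For every other $v$, define
$$\alpha=\Gamma_t(\iota>a\mid v),\qquad\alpha_j=\Gamma_t(2^ja<\iota\le2^{j+1}a\mid v),\quad j\ge0 .$$
Since $\sum_j\alpha_j=\alpha$, there is a least $j=j(v)$ with $\alpha_j\ge2^{-j-1}\alpha$. Put
$$B_t(v)=\big\{\xi:\iota(v,\xi)\in[0,a]\cup(2^ja,2^{j+1}a]\big\}.$$
This event has probability $g(v)=1-\alpha+\alpha_j>0$, and
$$\log\frac1{g(v)}\le\frac{\alpha}{g(v)}\le\frac{2^{j+1}\alpha_j}{g(v)}\le\frac2a\,\tilde{\mathbb E}[\iota\mid v_t=v].$$
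Thus $\tau_t=\tilde{\mathbb E}\log(1/g(v_t))$ and $\bar\iota_t=\tilde{\mathbb E}\,\iota(v_t,\xi_{t+1})$ satisfy $\tau_t\le2\bar\iota_t/a$. For $t<N_0$ put $\tau_t=0$.

**Step 2: the information budget.** From here on, entropies and mutual informations refer to $\tilde{\mathbb P}$. By the Markov property,
$$I_t:=I(w_t;v_t\mid\xi_{t+1})=H(w_t\mid\xi_{t+1})-H(w_t\mid v_t).$$
Also $H(w_{t+1}\mid v_{t+1})=H(w_t\mid\xi_{t+1},z_{t+1})\ge H(w_t\mid\xi_{t+1})-\log n$. Summing over $t$ gives
$$\sum_{t<N}I_t\le H(w_N\mid v_N)+N\log n\le2N\log n.\tag{6}$$

For $t\ge N_0$, the difference $\bar\iota_t-I_t$ is the conditional relative entropy of $w_t$ given $\xi_{t+1}$, between $\tilde{\mathbb P}$ and $\mathbb P^\circ$. It is at most the relative entropy between the two laws of $(w_t,v_t,v_{t+1})$, which equals $\tau_t$. Since $a\ge4$, we have $\tau_t\le\bar\iota_t/2$, and therefore $\bar\iota_t\le2I_t$.

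**Step 3: the tracker.** For $t<N_0$, the tracker appends $z_t$ to its message, so that $m_{t+1}=w_t$. We put $T_t=w_t$. This uses at most $n^{N_0}$ states.

For $t\ge N_0$, apply Lemma 2 under $\tilde{\mathbb P}$ to $(W,V,\Xi,Z)=(w_t,v_t,\xi_{t+1},z_{t+1})$, with
$$\beta=aL,\qquad\bar k=\lfloor\log_2a\rfloor,\qquad\kappa=\max\Big\{0,\Big\lfloor\log_2\frac{\beta}{\iota+L}\Big\rfloor\Big\}.$$
Let $\mathcal K(v)$ be the set of values of this formula for $\iota\in[0,a]\cup(2^{j(v)}a,2^{j(v)+1}a]$, and let $\mathcal K(v)=\{0\}$ on the exceptional null set. It has at most $\ell=\log_2(1+232/\eta)+4$ elements. The hypotheses of Lemma 2 hold, and $2^{-\kappa}\le2(\iota+L)/\beta$.

The lemma provides $m_{t+1}=\phi_t(v_t)$ and $T_t=\psi_t(\xi_{t+1},m_{t+1})$ with
$$\lambda_t:=I(z_{t+1};w_t\mid\xi_{t+1},T_t)\le20(\bar\iota_t+L)/a .$$
For $t<N_0$, the same mutual information $\lambda_t$ is zero.

For all $t$, let $q_t$ be the law under $\tilde{\mathbb P}$ of $z_{t+1}$ given $(\xi_{t+1},T_t)$. Modify it on a null set so that it is concentrated on the menu whenever the menu is nonempty. This defines a tracker with
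$$\log K\le\max\big\{N_0\log n,\ 24\ell\beta+3(\bar k+1)^2\big\}=O\big(\eta^{-1}\log(1/\eta)\log^2n\big).$$
By Steps 1 and 2,
$$\sum_{t<N}(2\tau_t+\lambda_t)\le\frac1a\sum_{t<N}(48I_t+20L)\le\frac{116NL}{a}=\frac{\eta N}2.\tag{7}$$

**Step 4: comparison of path laws.** Let $\tilde P_N$ be the law of $z_{0:N}$ under $\tilde{\mathbb P}$, and $Q_N$ its law in the ideal run. The chain rule and data processing give $D(\tilde P_N\|P_N)\le\sum_{t<N}\tau_t$.

Now consider an intermediate process with the same initial law. It draws $\xi_{t+1}$ given $v_t$ as $\tilde{\mathbb P}$ does. It then draws $z_{t+1}$ from the conditional law under $\tilde{\mathbb P}$ given $(w_t,\xi_{t+1},T_t)$.

If $(w_t,v_t)$ has the same law in this process as under $\tilde{\mathbb P}$, then so does $(w_t,\xi_{t+1},T_t)$, and hence so does $(w_{t+1},v_{t+1})$. By induction, its law of $z_{0:N}$ is $\tilde P_N$.

In the ideal run, $\xi_{t+1}$ is drawn from the marginal of $\Gamma_t(\cdot\mid v_t)$, and $z_{t+1}$ from $q_t$. In the relative entropy of the intermediate process with respect to the ideal run, these two draws contribute exactly $\tau_t$ and $\lambda_t$. Therefore
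$$D(\tilde P_N\|Q_N)\le\sum_{t<N}(\tau_t+\lambda_t).$$

For $N\le N_0$ both divergences vanish, so $P_N=Q_N$. For larger $N$ we use the following inequality for laws on a finite set:
$$\|P\wedge Q\|\ge\exp\big(-D(\tilde P\|P)-D(\tilde P\|Q)-1\big).\tag{8}$$
To prove it, take expectations under $\tilde P$. Jensen's inequality gives
$$\|P\wedge Q\|\ge\mathbb E\min\{P/\tilde P,\,Q/\tilde P\}\ge\exp\big(-\mathbb E\log^+(\tilde P/P)-\mathbb E\log^+(\tilde P/Q)\big).$$
Since $\log^+x\le x/2$, we have $\mathbb E\log^+(\tilde P/P)=D(\tilde P\|P)+\mathbb E\log^+(P/\tilde P)\le D(\tilde P\|P)+1/2$. The same holds for $Q$, which proves (8).

For $N>N_0$, (7) and (8) yield
$$\|P_N\wedge Q_N\|\ge\exp(-\eta N/2-1)\ge\exp(-\eta N)\ge(1-\eta)^{N+1}.$$
Lemma 1 completes the proof. ∎

### B.5. Proof of Theorem 3

Relate $z$ to the states $(z,\theta)$, to its own copy, and to each state $S$ containing $z$. At a state $S$, the interface applies $u=z$. If $\theta$ is a permutation, the element of $S$ that comes first in $\theta$ equals $i$ with probability
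$$d_\theta(i)/r^2+\big(1/r-d_\theta(i)/r^2\big)=1/r .$$
Pairing $S$ with this element gives the required coupling at the erasure step. All other transitions are matched directly. Thus $\mathbf M_1\preceq^0_0\mathbf M_2$, and the menus with more than one element are exactly the edges of $G$.

Consider a lossless refinement with finite memory. By (1), its output law equals that of $\mathbf M_1$. For every permutation $\theta$, the state $(0,\theta)$ is reached at the same time $t^*=r+r(r+1)/2$. Given $\theta$, the memory $c_{t^*+1}$ is independent of $S$. The selected element $i$ is drawn from a kernel that depends only on $(c_{t^*+1},S)$.

The outputs determine $\theta$ and $i$, so $i$ must be uniform given $\theta$. Its position in $\theta$ is at least that of the first element of $S$, which is also uniform. The two positions have equal means, so they coincide almost surely.

Each edge has positive probability. Hence every memory value that is possible under $\theta$ selects, from every edge, the endpoint that comes first in $\theta$. Such a value determines the orientation of $G$ induced by $\theta$. Every acyclic orientation is induced by some permutation, so there are at least $\mathrm{ao}(G)$ memory values. ∎

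### B.6. Proofs of Theorem 4, Corollary 5 and Remark 1

**Theorem 4.** Relate $((s_1,s_2,i),\text{hidden})$ to $(s_1,s_2,b)$ whenever $b-i\in\{0,1\}^d$, and use the interface $u=i$ there. This gives $\hat\imath=i$. Relate each remaining concrete state to the abstract state that it imitates. The symbol drawn at the erasure step provides the coupling, so $\mathbf M_1\preceq_0^0\mathbf M_2$.

Take $N=2r+1$. The outputs determine $\theta,s_1,s_2$, and hence $f$. Let $A$ be the event that the third coordinate of the last symbol agrees with $f$ in at most $5d/8$ positions. In $\mathbf M_1$ the number of agreements is $\mathrm{Bin}(d,1/2)$. By Hoeffding's inequality, $A$ has probability at least $1-\exp(-d/32)$ there.

Suppose that $\mathbf C_2$ has at most $4^{d(r-1)}$ memory states. Let $c=c_{2r}$ be the value that it carries across the erasure step. The record $\theta$ is uniform, and $(\theta,c)$ is independent of $(s_1,s_2,i)$. Two conditionally independent copies of $\theta$ given $c$ coincide with probability at most
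$$\sum_c\max_\theta\mathbb P(\theta,c)\le4^{d(r-1)}\,4^{-dr}=4^{-d}.$$

Two distinct records define polynomials that agree at no more than $r-1$ points $s_1$. At any other point, they give the same $f$ with probability $2^{-d}$ over $s_2$. So the collision probability of $f$ given $(c,s_1,s_2)$ is on average at most $2^{-d}+r4^{-d}$.

By the Cauchy–Schwarz inequality, replacing $f$ by an independent uniform vector changes the law of $(c,s_1,s_2,f,i)$ by at most $\frac12\sqrt{r2^{-d}}$ in total variation. Our assumptions give $r\le2^{d/2}$, so this is at most $\exp(-d/32)$.

After this replacement, the events $\{b_l=1\}$ are independent and have probability $1/2$. At positions with $b_l\neq1$ we have $\hat\imath_l=f_l$. Given $(c,s_1,s_2,b)$ and the input, the bits $f_l$ at positions with $b_l=1$ are independent and uniform. The number of agreements is therefore $\mathrm{Bin}(d,3/4)$, whatever the strategy does. By Hoeffding's inequality and the total variation bound, $A$ has probability at most $2\exp(-d/32)$ in $\mathbf C_2\times\mathbf M_2$.

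The left inequality in (1) now requires
$$(1-\eta)^{N+1}\le3\exp(-d/32).\tag{9}$$
However, $(1-\eta)^{2r+2}\ge\exp(-4\eta(r+1))\ge\exp(-d/64)$, which contradicts (9) for $d\ge768$. So more than $4^{d(r-1)}$ memory states are needed. Finally, $r-1\ge d/(256\eta)-3\ge d/(512\eta)$, which gives the stated bound. ∎

**Corollary 5.** The upper bounds are Theorems 1 and 2. For the lossless lower bound, apply Theorem 3 to the complete graph on $n-1$ vertices together with an isolated vertex.

For the other lower bound, take $d=\lfloor(\log_2n-1)/5\rfloor$, so that $2^{5d+1}\le n$. For large $n$ we have $d\ge\max\{768,\frac16\log_2n\}$. Then $\eta\ge n^{-1/24}\ge2^{-d/4}$, and Theorem 4 applies. ∎

**Remark 1.** Start $\mathbf M_2$ in the last recording state with record $\theta$, and $\mathbf M_1$ in the related state. For each fixed $\theta$, the event $A$ above is now an output event of horizon $N=2$. Average the left inequality in (1) over uniform $\theta$. If the strategy has at most $4^{d(r-1)}$ memory states, the same estimates give (9) with $N=2$. This is false for $\eta\le1/2$ and $d\ge768$. ∎
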